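# Epistemic Error Bounds Lose a Quadratic Factor When Tasks Form an Exponential Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sloman, Caprio and Kaski propose to bound the probability that a multitask learner exceeds its epistemic error margin by $\mathcal V/\alpha^2$. Here $\mathcal V$ is the largest variance, across tasks, of the probability of an event. This bound needs an extra factor that depends on the family of tasks. We determine the growth exponent of that factor for exponential families with $d$ parameters. A factor linear in $d$ suffices when likelihood ratios are bounded. In general it does not: we construct a family that needs a factor $d^{2-o(1)}$, at every margin up to $1/2$ and every confidence level. We also prove that $441(d+1)^2$ suffices for every exponential family and every task distribution, and for regression models with arbitrary shared covariates. The example comes from a nonnegative matrix of rank less than $d$ whose zeros form an expander with normalized second singular value $d^{-1+o(1)}$.

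## 1 INTRODUCTION

An uncertainty-aware learner outputs a predictive distribution. Its *epistemic error* $\mathbf e$ is the total variation distance from that distribution to the task it meets at test time. Sloman et al. (2025) attribute this error to model restrictions ($\mathcal B$), data scarcity ($\mathcal C$), distribution shift ($\mathcal D$) and the variability of the target tasks ($\mathcal V$). Their Theorem 1 is the case $\kappa=1$ of

$$\Pr(\mathbf e\ge \alpha+\mathcal B+\mathcal C+\mathcal D)\le \kappa\,\frac{\mathcal V}{\alpha^2}.\tag{1}$$

That case does not hold in general. The proof of their Lemma 3 applies Chebyshev's inequality to an event that is chosen after the task is drawn.

*Example.* Let a task be uniform on a uniformly random half of $\{1,\dots,2n\}$. Let the learner predict the average task, so that $\mathcal B=\mathcal C=\mathcal D=0$. Then $\mathbf e=1/2$ always, and the hypergeometric variance formula gives $\mathcal V=1/(4(2n-1))$. Hence (1) requires $\kappa\ge 2n-1$.

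In this example $2n-1$ is the number of parameters of the categorical model. It is natural to guess that the parameter count repairs (1) for every exponential family.

Our main contribution is an example showing that this guess is wrong by almost a full power of the dimension (Theorem 1). Our second contribution is an upper bound with the same exponent (Theorem 2). Writing $\kappa_d$ for the best factor valid for all $d$-parameter exponential families, we obtain, for large $d$,

$$d^{\,2-40/\log_2\log_2 d}\ \le\ \kappa_d\ \le\ 441\,(d+1)^2 .$$

**Structure of the paper.** Section 2 fixes the setting and Section 3 defines the factor. Section 4 states the two bounds and explains the construction. Section 5 treats special cases and Section 6 discusses what remains open. Appendix A credits the techniques we use, and Appendix B contains the proofs.

**Earlier work.** Comparing epistemic error with variability amounts to comparing two measures of dependence between a task and one of its data points. Bradley (1983) compares the analogous mixing coefficients, with a loss that depends on the number of outcomes. Quantities like $\mathcal V$ also govern statistical query complexity (Feldman, 2017) and locally private estimation (Duchi et al., 2018). The closest precedent for a quadratic upper bound is Forster's (2002) inequality for sign matrices. Sherstov (2008) used it to bound the statistical query dimension of halfspaces by $O(d^2)$. For exponential families, we know of no earlier bound depending on $d$ alone and no earlier superlinear example.

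## 2 PROBLEM FORMULATION

We follow Sloman et al. (2025). A **task** $Q$ is a distribution on a sample space $X$, and a **task distribution** $\mathcal Q$ is a distribution over tasks. We write $\mathrm{d_{TV}}(P,Q)=\sup_A|P(A)-Q(A)|$, and $|v|$ for the Euclidean norm.

**Definition 1 (Barycenter and variability).** The barycenter and the variability of $\mathcal Q$ are
$$\overline{\mathcal Q}(A)=\mathbb E_{Q\sim\mathcal Q}[Q(A)],\qquad \mathcal V[\mathcal Q]=\sup_A\operatorname{Var}_{Q\sim\mathcal Q}[Q(A)].$$

The learner trains on tasks from a source distribution $\mathcal Q^S$ and selects a predictor $\widehat P$ from its model class. A target task $Q^t\sim\mathcal Q^T$ is then drawn, and $\mathbf e=\mathrm{d_{TV}}(\widehat P,Q^t)$. With $P_\star$ the model closest to $\overline{\mathcal Q^S}$, put
$$\mathcal B=\mathrm{d_{TV}}(P_\star,\overline{\mathcal Q^S}),\qquad \mathcal C=\mathrm{d_{TV}}(\widehat P,P_\star),\qquad \mathcal D=\mathrm{d_{TV}}(\overline{\mathcal Q^S},\overline{\mathcal Q^T}).$$

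**Definition 2 (Exponential family).** A $d$-parameter exponential family consists of the tasks
$$Q_\theta(dx)=\exp\big(\theta\cdot T(x)-\psi(\theta)\big)\,\nu(dx).$$
Here $T:X\to\mathbb R^d$ is measurable, $\nu$ is $\sigma$-finite, and $\theta$ ranges over the values with a finite normalizer $\psi$.

A *conditional* exponential family has data $x=(\xi,y)$, a covariate distribution $\mu$ shared by all tasks, and
$$Q_\theta(d\xi,dy)=\mu(d\xi)\,\exp\big(\theta\cdot T(\xi,y)-\psi(\theta,\xi)\big)\,\nu(dy),$$
where $\psi(\theta,\xi)$ normalizes the law of $y$ given $\xi$. A constant covariate recovers the first case.

A task distribution on such a family is given by an arbitrary Borel distribution $\Pi$ of $\theta$.

## 3 INFLATION FACTOR

**Definition 3 (Inflation factor).** The inflation factor $\kappa(\mathcal F)$ of a family $\mathcal F$ is the least $\kappa$ such that, for every task distribution $\mathcal Q$ on $\mathcal F$ and every $\alpha>0$,
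$$\Pr_{Q\sim\mathcal Q}\big(\mathrm{d_{TV}}(Q,\overline{\mathcal Q})\ge\alpha\big)\le\kappa\,\frac{\mathcal V[\mathcal Q]}{\alpha^2}.\tag{2}$$
We let $\kappa_d$ be the supremum of $\kappa(\mathcal F)$ over $d$-parameter exponential families.

This is exactly the best factor in (1) when the target tasks lie in $\mathcal F$. Indeed, the triangle inequality gives
$$\mathbf e\le \mathcal B+\mathcal C+\mathcal D+\mathrm{d_{TV}}(Q^t,\overline{\mathcal Q^T}),$$
so (2) implies (1). Conversely, (1) becomes (2) when $\mathcal Q^S=\mathcal Q^T$ and $\widehat P=\overline{\mathcal Q^S}$.

## 4 GENERAL RESULT

Throughout, let
$$N_d=d^{\,2-40/\log_2\log_2 d}.$$

**Outline of results.** Members of an exponential family can concentrate on the minimizers of any linear function of $T$. We therefore look for a low-rank nonnegative matrix whose rows have small, evenly spread zero sets. Section 4.1 provides this matrix and Section 4.2 turns it into tasks. Section 4.3 shows that no example has a larger exponent.

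### 4.1 A Low-Rank Matrix with Expanding Zeros

**Proposition 1 (The zeros of a nonnegative low-rank matrix can expand almost optimally).** *For every sufficiently large $d$, there are a finite set $\Omega$ and a symmetric matrix $K\in[0,\infty)^{\Omega\times\Omega}$ with the following properties, where $Z_a=\{b:K(a,b)=0\}$.*

1. *The rank of $K$ is less than $d$.*
2. *Every $Z_a$ has the same size $\gamma|\Omega|$, with $0<\gamma\le 1/(3\log_2 d)$.*
3. *For every $f:\Omega\to\mathbb R$, with all averages uniform,*
$$\mathbb E_{a\in\Omega}\Big(\mathbb E_{b\in Z_a}f(b)-\mathbb E_{b\in\Omega}f(b)\Big)^2\le \frac1{N_d}\,\mathbb E_{b\in\Omega}f(b)^2 .$$

The construction has three steps.

*A leading term.* Index rows by $(i,\phi)$ and columns by $(j,\phi')$, where $i$ and $j$ lie in an integer box with $m$ points. Put $z=i+j$ and let $\chi$ be an additive character. The sum
$$\sum_u t^{\,2u\cdot z-|u|^2}\,\chi\big((\phi+\phi')\cdot u\big)$$
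needs only $m^{1+o(1)}$ terms, each of rank one. For large $t$ the term $u=z$ dominates. Its phase is a matrix of normalized operator norm $1/m$.

*Exact cancellation.* The other terms are relatively small, but they destroy the ties that a zero set requires. Averaging over roots of unity removes them exactly. Done naively, this makes a data point reveal $|z|^2$, which creates an event of large variance.

*Masking.* We apply a different similarity transformation to $z$ for each root of unity. The lower-order terms still cancel, while the leading phases now hide $|z|^2$.

**Remark 1.** Let the zero pattern of a nonnegative matrix $K$ be regular, with density at most $1/2$. Subtracting a small constant from $K$ shows that the pattern has sign rank at most $\operatorname{rank}K+1$. By Alon et al. (2016, Theorem 6), its normalized second singular value is at least $1/(\operatorname{rank}K+1)$. Proposition 1 attains this up to a factor $d^{o(1)}$.

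### 4.2 The Lower Bound

**Theorem 1 (Variability can understate epistemic error by a nearly quadratic factor).** *For every sufficiently large $d$, there is a $d$-parameter exponential family $\mathcal F$ on a finite sample space with the following properties.*

*(a) For every $\alpha\in(0,1/2]$ and $\delta\in(0,1]$, there is a finitely supported task distribution $\mathcal Q$ on $\mathcal F$ with*
$$\Pr\big(\mathrm{d_{TV}}(Q,\overline{\mathcal Q})>\alpha\big)\ge\delta\qquad\text{and}\qquad \mathcal V[\mathcal Q]\le\frac{\delta\alpha^2}{N_d}.$$
*Any two of its tasks are within total variation distance $3\alpha/2$. In particular, $\kappa(\mathcal F)\ge N_d$.*

*(b) There is a target distribution $\mathcal Q^T$ on $\mathcal F$ with $\mathcal V[\mathcal Q^T]\le 1/N_d$ under which every predictor has $\mathbb E[\mathbf e]\ge 1-1/\log_2 d$.*

Part (b) shows that the choice of the barycenter as predictor is not to blame. The probability of every event has standard deviation at most $d^{-1+o(1)}$ across tasks, yet every predictor is nearly singular to the task it meets.

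**Remark 2.** Sloman et al. (2025) assume a closedness condition, which is automatic on a finite sample space. They also ask that every event have positive variance, necessarily excepting $\emptyset$ and $X$. An arbitrarily small perturbation of our examples meets this requirement (Appendix B.2).

### 4.3 The Upper Bound

**Theorem 2 (A quadratic factor always suffices).** *Let $\mathcal Q^T$ be any task distribution on a $d$-parameter conditional exponential family. For every source distribution, predictor and $\alpha>0$,*
$$\Pr(\mathbf e\ge\alpha+\mathcal B+\mathcal C+\mathcal D)\le 441\,(d+1)^2\,\frac{\mathcal V[\mathcal Q^T]}{\alpha^2}.$$

No moment, curvature or boundedness condition is needed. The proof compares the posteriors of $\theta$ given two data points. Small variability forces their first two moments to be close, after a suitable reweighting. Their log-ratio is affine in $\theta$, so closeness of moments implies closeness of densities on most tasks.

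Theorems 1 and 2 together give $\kappa_d=d^{2-o(1)}$.

## 5 SPECIAL CASES

**Regression tasks.** Gaussian linear regression with $q$ features and task-dependent coefficients and noise variance is a conditional exponential family with $d=q+1$. Multinomial logistic regression with $q$ features and $c$ classes has $d=q(c-1)$. Theorem 2 covers both, for any shared covariate distribution. Only the target tasks must lie in the family.

**Bounded likelihood ratios.** The linear guess of Section 1 is correct when tasks have comparable densities.

**Proposition 2 (Bounded likelihood ratios give a linear factor).** *Let $\mathcal Q$ be a task distribution on a $d$-parameter exponential family. Suppose the densities of any two of its tasks differ pointwise by a factor of at most $e^J$. Then (2) holds with $\kappa=10(1+J)^2(d+2)$.*

Any example as strong as Theorem 1 therefore needs log-likelihood ratios of size at least $d^{1/2-o(1)}$.

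**Total variation neighborhoods.** Closeness in total variation gives no such improvement. By Theorem 1(a), the factor $N_d$ is still needed when all tasks lie in a neighborhood of arbitrarily small radius.

**Private validation.** Suppose a learner checks its predictor on target data that is $\epsilon$-locally private. Each point $x$ is released through a channel $k(\cdot\mid x)$ satisfying $k(o\mid x)\le e^\epsilon k(o\mid x')$ for all $o,x,x'$. The channel may depend on earlier outputs.

**Corollary 1 (Private detection of epistemic error can need nearly $d^2$ samples).** *Take $\mathcal Q$ from Theorem 1(a) with $\alpha=1/2$ and $\delta=1$. Any such procedure that distinguishes $\overline{\mathcal Q}$ from the tasks of $\mathcal Q$, with both error probabilities at most $1/3$, uses at least $\tfrac89N_d/(e^\epsilon-1)^2$ samples.*

For categorical data on $d+1$ outcomes and $\epsilon\le1$, by comparison, $O(d/\epsilon^2)$ samples suffice at constant distance (Acharya et al., 2019).

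## 6 DISCUSSION

For exponential families, the decomposition of Sloman et al. (2025) and its dependence on $\mathcal V/\alpha^2$ can both be kept. The price is a dimension factor whose exponent is exactly two.

**Limitations.** The two bounds differ by a factor $d^{O(1/\log\log d)}$, and we do not know whether $\kappa_d=\Theta(d^2)$. The example is asymptotic and built for this purpose, so particular models may have smaller factors. Theorem 2 does not cover tasks with latent variables.

## References

Acharya, J., Canonne, C., Freitag, C., and Tyagi, H. (2019). Test without trust: Optimal locally private distribution testing. *AISTATS*.

Alon, N., Moran, S., and Yehudayoff, A. (2016). Sign rank versus VC dimension. *COLT*. Numbering as in arXiv:1503.07648.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32.

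Bini, D. (1980). Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17.

Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Mathematical Journal*, 30.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*. arXiv:1408.5099.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 113.

Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*. arXiv:1608.02198.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

Sherstov, A. A. (2008). Halfspace matrices. *Computational Complexity*, 17.

Sloman, S. J., Caprio, M., and Kaski, S. (2025). Epistemic errors of imperfect multitask learners when distributions shift. arXiv:2505.23496.

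Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376.

# Appendix

## A ADDITIONAL RELATED WORKS

**Algebraic complexity** supplies two tools for the construction. Quadratic weights that isolate a linear relation appear in Strassen's (1987) degeneration of matrix multiplication. Removing lower-order terms by interpolation is due to Bini (1980). We also use Behrend's (1946) observation that the squared norm takes few values on a high-dimensional box, and the classical Hurwitz–Radon matrices. The step we believe to be new is the masking, which makes exact cancellation compatible with expansion.

**Sign-rank lower bounds** inspire the proof of Theorem 2. Like Forster (2002), we normalize vectors and then test against linear functions. Our normalization, Lemma 7, is the reweighting theorem of Cohen et al. (2015, Theorem 2), which we prove for general distributions. Lemma 6 is the Gaussian averaging argument behind the little Grothendieck inequality.

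**Local privacy** lower bounds in terms of variability are due to Duchi et al. (2018). Corollary 1 applies their method to our example.

## B PROOFS

### B.1 Proof of Proposition 1

**Parameters.** Let $h$ be the largest even integer not exceeding $\frac12\log_2\log_2d$. Put
$$g=h+4,\qquad k=2^g,\qquad H=\big\lfloor d^{1/(k(h/2+2))}\big\rfloor .$$
Since $k\le16\sqrt{\log_2d}$, we have $\log H=\Omega(\sqrt{\log d}/\log\log d)$. So for large $d$ we have $h\ge6$, $H\ge k$ and $H^h\ge6\log_2d$.

By Bertrand's postulate, there is a prime $p$ with $H^h/2<p\le H^h$. Set
$$R=hH^2,\qquad n=H^{h/2-2},\qquad I=\{0,\dots,n-1\}^k,\qquad m=|I|=H^{k(h/2-2)}.$$
As $H^2\ge k^2\ge8hk$,
$$4Rkn^2=4hkH^{h-2}\le H^h/2<p.\tag{3}$$
Since $2^{h/2+2}\le H$, we also have $d\le(2H)^{k(h/2+2)}\le H^{k(h/2+3)}$. Therefore
$$m^2\ge d^{\,2(h-4)/(h+6)}=d^{\,2-20/(h+6)}\ge N_d.\tag{4}$$
Write $\chi(v)=\exp(2\pi\sqrt{-1}\,v/p)$ for $v$ in $\mathbb Z$ or $\mathbb F_p$.

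**Lemma 1 (A linear space of similarities).** *There are integer $k\times k$ matrices $\Gamma_1,\dots,\Gamma_g$ such that, for every $\lambda\in\mathbb Z^g$, the matrix $A(\lambda)=\sum_r\lambda_r\Gamma_r$ satisfies:*

1. *$|A(\lambda)s|^2=|\lambda|^2|s|^2$ for all $s\in\mathbb Z^k$;*
2. *if $\lambda\not\equiv0\pmod p$, then $i\mapsto A(\lambda)i \bmod p$ is injective on $I$.*

*Proof.* Take
$$\Gamma_r=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(r-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}^{\otimes(g-r)}.$$
These matrices are symmetric, square to the identity and anticommute. Hence $(\Gamma_rs)\cdot(\Gamma_{r'}s)$ equals $|s|^2$ if $r=r'$ and $0$ otherwise. This gives part 1, and also
$$(\Gamma_rs)\cdot A(\lambda)s=\lambda_r|s|^2 .$$
Let $s$ be a difference of distinct points of $I$. Then $0<|s|^2<p$ by (3). Choosing $r$ with $\lambda_r\not\equiv0$ shows that $A(\lambda)s\not\equiv0\pmod p$. ∎

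**Lemma 2 (One sphere meets every residue).** *There are $\eta,\lambda^{(0)},\dots,\lambda^{(p-1)}\in\mathbb Z^g$ with $|\lambda^{(c)}|^2=R$ and $\lambda^{(c)}\cdot\eta=c$ for every $c$.*

*Proof.* Put $\eta=(1,H,\dots,H^{h-1},0,0,0,0)$. Let the first $h$ coordinates of $\lambda^{(c)}$ be the base-$H$ digits of $c$. Their squares sum to at most $R$. By Lagrange's four-square theorem, the last four coordinates can be chosen to make up the difference. ∎

**The graph.** Let $\Omega=I\times\mathbb F_p^k\times\mathbb F_p^g$. For $a=(i,\phi,y)$ and $b=(j,\phi',y')$ in $\Omega$, put
$$z=i+j\in\mathbb Z^k,\qquad \ell=R|z|^2 .$$
By (3), $0\le\ell<p$. Define $\Delta=\Delta(a,b)\in\mathbb F_p^g$ by
$$\Delta_r=(\phi+\phi')\cdot\Gamma_rz+\ell\,\eta_r-y_r-y'_r .$$
Thus, for $\lambda\in\mathbb F_p^g$,
$$\lambda\cdot\Delta=(\phi+\phi')\cdot A(\lambda)z+\ell\,(\lambda\cdot\eta)-\lambda\cdot(y+y').\tag{5}$$

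Let $W\subseteq\mathbb F_p^g$ be the span of the $\lambda^{(c)}$ modulo $p$. It is nonzero because $\lambda^{(1)}\cdot\eta=1$. Write $a\sim b$ if $\lambda\cdot\Delta(a,b)=0$ for all $\lambda\in W$.

This relation is symmetric. For fixed $a$ and uniform $b$, the coordinate $y'$ makes $\Delta$ uniform. So every $a$ has $\gamma|\Omega|$ neighbors, where
$$\gamma=1/|W|\le1/p\le1/(3\log_2d).$$

**Lemma 3 (The graph expands).** *For $f:\Omega\to\mathbb R$, let $F(a)$ be the average of $f$ over the neighbors of $a$. Then $\mathbb E(F-\mathbb Ef)^2\le m^{-2}\,\mathbb Ef^2$.*

*Proof.* The sum $\sum_{\lambda\in W}\chi(\lambda\cdot\Delta)$ equals $|W|$ when $a\sim b$ and $0$ otherwise. Hence
$$F(a)=\sum_{\lambda\in W}\mathbb E_b\big[\chi(\lambda\cdot\Delta(a,b))f(b)\big].$$
The term $\lambda=0$ is $\mathbb Ef$. For $\zeta\in\mathbb F_p^k$, define
$$\widehat f_j(\zeta,\lambda)=\mathbb E_{\phi',y'}\big[f(j,\phi',y')\,\chi(\phi'\cdot\zeta-\lambda\cdot y')\big].$$
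By (5),
$$F(i,\phi,y)-\mathbb Ef=\frac1m\sum_{\lambda\in W\setminus0}\ \sum_{j\in I}\chi\big(\ell\,\lambda\cdot\eta\big)\ \widehat f_j\big(A(\lambda)(i+j),\lambda\big)\ \chi\big(\phi\cdot A(\lambda)(i+j)-\lambda\cdot y\big).$$
For fixed $i$, distinct pairs $(\lambda,j)$ give distinct characters of $(\phi,y)$, by Lemma 1(2). Using their orthogonality and then averaging over $i$, we get
$$\mathbb E(F-\mathbb Ef)^2=\frac1{m^3}\sum_{j\in I}\ \sum_{\lambda\in W\setminus 0}\ \sum_{i\in I}\big|\widehat f_j(A(\lambda)(i+j),\lambda)\big|^2 .$$
For fixed $j$, distinct pairs $(\lambda,i)$ give distinct arguments of $\widehat f_j$, again by Lemma 1(2). By Parseval's identity, the two inner sums are at most $\mathbb E_{\phi',y'}f(j,\phi',y')^2$. Summing over $j$ gives $m\,\mathbb Ef^2$, and the claim follows. ∎

**The matrix.** Write $A_c=A(\lambda^{(c)})$. For $u\in\mathbb Z^k$, define the integer
$$L_{c,u}=2u\cdot A_cz-|u|^2=\ell-|u-A_cz|^2 .\tag{6}$$
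The second equality holds because $|A_cz|^2=R|z|^2=\ell$ for every $c$. For a real $t>1$, put
$$\Lambda(a,b)=\frac1p\sum_{c=0}^{p-1}\ \sum_{u:\,L_{c,u}\ge0}t^{L_{c,u}}\,\chi\Big((\phi+\phi')\cdot u+cL_{c,u}-\lambda^{(c)}\cdot(y+y')\Big)$$
and
$$K(a,b)=t^{\ell}-\operatorname{Re}\Lambda(a,b).$$
The sums are finite, and $K$ is symmetric.

**Lemma 4 (The zeros of $K$ are the edges).** *For sufficiently large $t$, we have $K(a,b)=0$ if $a\sim b$, and $K(a,b)>0$ otherwise.*

*Proof.* Substitute $u=A_cz+s$ with $s\in\mathbb Z^k$. By (6), $L_{c,u}=\ell-|s|^2$. By (5) and $\lambda^{(c)}\cdot\eta=c$, the argument of $\chi$ becomes
$$\lambda^{(c)}\cdot\Delta+(\phi+\phi')\cdot s-c|s|^2 .$$
The range of $s$ does not depend on $c$, so
$$t^{-\ell}\Lambda(a,b)=\sum_{|s|^2\le\ell}t^{-|s|^2}\chi\big((\phi+\phi')\cdot s\big)\cdot\frac1p\sum_{c=0}^{p-1}\chi\big(\lambda^{(c)}\cdot\Delta-c|s|^2\big).\tag{7}$$

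Suppose $a\sim b$. Then $\lambda^{(c)}\cdot\Delta=0$ for every $c$. The inner average is $1$ if $p$ divides $|s|^2$ and $0$ otherwise. Since $|s|^2\le\ell<p$, only $s=0$ contributes, and $\Lambda(a,b)=t^\ell$.

Suppose $a\not\sim b$. Then $\lambda^{(c)}\cdot\Delta\ne0$ for some $c$. The term $s=0$ of (7) has real part at most $1-c_0$, where $c_0=(1-\cos(2\pi/p))/p$. The other terms have total modulus at most $S/t$, where $S$ is the number of $s\in\mathbb Z^k$ with $|s|^2<p$. Any $t>S/c_0$ gives $K(a,b)>0$. ∎

**Lemma 5 (The rank is small).** *For every $t>1$, $\operatorname{rank}K<d$.*

*Proof.* If $L_{c,u}\ge0$, then (6) gives $|u|\le2\sqrt\ell<2\sqrt p$. So, over all entries of $\Lambda$, at most
$$(4H^{h/2}+1)^k\le H^{k(h/2+1)}$$
vectors $u$ occur.

Fix $c$ and such a $u$. Regard the corresponding summand as a matrix in $(a,b)$, equal to zero where $L_{c,u}<0$. Divide row $a$ by the scalar $\chi(\phi\cdot u-\lambda^{(c)}\cdot y)$. The resulting row depends on $a$ only through the integer $u\cdot A_ci$.

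By (3), $|A_ci|<\sqrt p/2$, so this integer has absolute value less than $p$. The summand therefore has rank at most $2p$. It follows that
$$\operatorname{rank}\Lambda\le2p^2H^{k(h/2+1)}.$$

Taking the real part at most doubles the rank. The matrix $t^\ell$ depends only on $(i,j)$, so it has rank at most $m$. Since $p\le H^h$ and $k\ge2h+1$,
$$\operatorname{rank}K\le(4H^{2h}+1)\,H^{k(h/2+1)}<H^{k(h/2+2)}\le d.\qquad∎$$

Fix $t$ as in Lemma 4. Then $Z_a$ is the set of neighbors of $a$, which gives part 2 of Proposition 1. Part 1 is Lemma 5, and part 3 follows from Lemma 3 and (4). ∎

### B.2 Proof of Theorem 1

Let $X=\Omega\cup\{*\}$, with $\nu$ the counting measure. As coordinates of $T$, take a basis of the row space of $K$, extended by zero at $*$, together with the indicator of $*$. There are at most $d$ of these, and we pad with zeros.

For $a\in\Omega$, $\beta\ge0$ and $\rho\in(0,1)$, the resulting family contains the task
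$$Q_{a,\beta,\rho}(*)=1-\rho,\qquad Q_{a,\beta,\rho}(b)=\rho\,\frac{e^{-\beta K(a,b)}}{\sum_{b'\in\Omega}e^{-\beta K(a,b')}}\quad(b\in\Omega).$$
At $\beta=0$ this task is uniform on $\Omega$, apart from its mass at $*$. Call it $Q_{0,\rho}$. As $\beta\to\infty$, it converges to the distribution $Q_{a,\infty,\rho}$ that spreads the mass $\rho$ uniformly over $Z_a$.

Let $\mathcal Q_\beta$ choose $Q_{a,\beta,\rho}$, with $a$ uniform, with probability $\delta$. Otherwise let it choose $Q_{0,\rho}$.

Consider the limit $\mathcal Q_\infty$. The zero pattern of $K$ is symmetric and regular, so the barycenter is $Q_{0,\rho}$. Every $Q_{a,\infty,\rho}$ is at distance $\rho(1-\gamma)$ from it. Applying Proposition 1(3) to $f=\mathbf 1_{A\cap\Omega}-\frac12$ for each event $A$ gives
$$\mathcal V[\mathcal Q_\infty]\le\frac{\delta\rho^2}{4N_d}.\tag{8}$$
There are finitely many tasks and events. Strict inequalities for these distances and for the variability therefore persist for large finite $\beta$.

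*Part (a).* Take $\rho=3\alpha/2$. Then $\rho(1-\gamma)>\alpha$, and the right side of (8) is $\frac9{16}\delta\alpha^2/N_d$. So $\mathcal Q_\beta$ satisfies both inequalities for large $\beta$. All its tasks put mass $1-\rho$ on $*$, so any two are within distance $\rho$.

*Part (b).* Take $\delta=1$ and $\rho=1-\gamma$. For large $\beta$, we have $\mathcal V[\mathcal Q_\beta]\le1/N_d$ and $Q_{a,\beta,\rho}(Z_a)\ge1-2\gamma$ for all $a$. Each point of $\Omega$ lies in a fraction $\gamma$ of the sets $Z_a$. Hence $\mathbb E_a\widehat P(Z_a)\le\gamma$ for every predictor, and
$$\mathbb E[\mathbf e]\ge\mathbb E_a\big[Q_{a,\beta,\rho}(Z_a)-\widehat P(Z_a)\big]\ge1-3\gamma\ge1-1/\log_2d.\qquad∎$$

For Remark 2, note that $Q_{0,1/3}$ and $Q_{0,2/3}$ disagree on every event other than $\emptyset$ and $X$. Mixing both into $\mathcal Q_\beta$ with arbitrarily small weight gives all these events positive variance.

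### B.3 Proof of Theorem 2

Let $\theta\sim\Pi$ and $x\sim Q_\theta$. Write $\overline Q$ for the barycenter and $\mathcal V$ for the variability.

**Lemma 6 (Variability controls posterior means).** *For every bounded measurable function $\Phi(\theta)$ with values in a Euclidean space,*
$$\mathbb E\,\big|\mathbb E[\Phi\mid x]-\mathbb E\Phi\big|\le\sqrt{2\pi\,\mathcal V\;\mathbb E|\Phi|^2}.$$

*Proof.* For a scalar function $\varphi$, let $A=\{x:\mathbb E[\varphi\mid x]>\mathbb E\varphi\}$. Then
$$\mathbb E\big|\mathbb E[\varphi\mid x]-\mathbb E\varphi\big|=2\operatorname{Cov}\big(\varphi(\theta),Q_\theta(A)\big)\le2\sqrt{\mathcal V\;\mathbb E\varphi^2}.$$
Apply this to $\varphi=G\cdot\Phi$ and average over a standard Gaussian vector $G$. On the left use $\mathbb E|G\cdot v|=\sqrt{2/\pi}\,|v|$, and on the right use Jensen's inequality. ∎

Put $r=d+1$ and $M=3r$.

**Lemma 7 (Reweighting).** *Let $\Pi$ have bounded support. After discarding a null set of parameters, there are a weight $w(\theta)\in[0,1]$ and a vector $U(\theta)$, in a Euclidean space of dimension at most $r$, such that:*

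1. *$\Pi(w=1)\ge2/3$;*
2. *$\mathbb E[UU^\top]=\mathrm{Id}$ and $|U|^2\le M$;*
3. *for every affine function $l(\theta)$, there is a vector $v$ with $wl=U\cdot v$.*

*Proof.* Put $\tilde\theta=(\theta,1)$. Work in the range of $\mathbb E[\tilde\theta\tilde\theta^\top]$, which contains $\tilde\theta$ almost surely. Starting from $w_0=1$, define
$$\Sigma_s=\mathbb E[w_s^2\tilde\theta\tilde\theta^\top],\qquad w_{s+1}^2=\min\Big\{1,\ \frac M{\tilde\theta^\top\Sigma_s^{-1}\tilde\theta}\Big\}.$$
By induction, each $w_s$ is positive, each $\Sigma_s$ is invertible, and both sequences are nonincreasing. Call their limits $w$ and $\Sigma=\mathbb E[w^2\tilde\theta\tilde\theta^\top]$.

On $\{w_{s+1}<1\}$ we have
$$w_s^2\,\tilde\theta^\top\Sigma_s^{-1}\tilde\theta\ge w_{s+1}^2\,\tilde\theta^\top\Sigma_s^{-1}\tilde\theta=M.$$
The left side has mean at most $r$, so Markov's inequality gives $\Pi(w_{s+1}<1)\le1/3$. These events increase to $\{w<1\}$, which proves part 1.

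By Cauchy–Schwarz, $w_{s+1}^2(\tilde\theta\cdot v)^2\le Mv^\top\Sigma_sv$ for all $v$. In the limit, $(w\tilde\theta\cdot v)^2\le Mv^\top\Sigma v$. So $w\tilde\theta$ lies in the range of $\Sigma$, and on this range $U=\Sigma^{-1/2}w\tilde\theta$ satisfies part 2. Part 3 follows from $w\tilde\theta=\Sigma^{1/2}U$. ∎

**Lemma 8 (Some tasks are close to the barycenter).** *If $\Pi$ has bounded support, then $\mathrm{d_{TV}}(Q_\theta,\overline Q)\le20r\sqrt{\mathcal V}$ with positive probability.*

*Proof.* Let $q_\theta$ be the density in Definition 2, and let $\overline q=\int q_\theta\,d\Pi$. Then $\overline q$ is positive and almost everywhere finite. The posterior density of $\theta$ with respect to $\Pi$ is $\varrho_x(\theta)=q_\theta(x)/\overline q(x)$. Put
$$m_x=\mathbb E[U\mid x],\qquad S_x=\mathbb E[UU^\top\mid x],\qquad D(x,x')=\sqrt M\,|m_{x'}-m_x|+\|S_x-\mathrm{Id}\|_F .$$

*Step 1.* We claim that if $x$ and $x'$ have the same covariate, then
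$$\varrho_x(\theta)-\varrho_{x'}(\theta)\le\varrho_x(\theta)\,D(x,x')\qquad\text{whenever }w(\theta)=1.\tag{9}$$

The normalizer $\psi$ cancels in $l=\log(\varrho_{x'}/\varrho_x)$, so $l$ is affine in $\theta$. Write $wl=U\cdot v$. If $v=0$, then (9) is immediate.

Otherwise put $\zeta=U\cdot v/|v|$ and $\tau=\sqrt M|v|$. Then $|\zeta|\le\sqrt M$, $\zeta l\ge0$ and $|l|\ge|v||\zeta|$. By concavity of $s\mapsto1-e^{-s}$,
$$\zeta\,(e^l-1)\ge|\zeta|\big(1-e^{-|v||\zeta|}\big)\ge\frac{1-e^{-\tau}}{\sqrt M}\,\zeta^2 .$$
Integrating against $\varrho_x\,d\Pi$ gives
$$\sqrt M\,|m_{x'}-m_x|\ge(1-e^{-\tau})\big(1-\|S_x-\mathrm{Id}\|_F\big).$$
Hence $1-e^{-\tau}\le D(x,x')$. Where $w=1$ we have $|l|\le\tau$, so $\varrho_{x'}\ge e^{-\tau}\varrho_x$. This proves (9).

*Step 2.* Draw $\xi\sim\mu$. Given $\xi$, draw $x$ and $x'$ independently from the conditional law of $\overline Q$. Both have law $\overline Q$, and $\mathbb E[\varrho_x(\theta)\mid x']=1$ for each fixed $\theta$. If $w(\theta)=1$, Jensen's inequality and (9) give
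$$\mathrm{d_{TV}}(Q_\theta,\overline Q)=\mathbb E\big(1-\varrho_{x'}(\theta)\big)_+\le\mathbb E\big(\varrho_x(\theta)-\varrho_{x'}(\theta)\big)_+\le\mathbb E\big[\varrho_x(\theta)D(x,x')\big].$$
Since $\int\varrho_x\,d\Pi=1$, it follows that
$$\int_{\{w=1\}}\mathrm{d_{TV}}(Q_\theta,\overline Q)\,d\Pi\le\mathbb E\,D(x,x').$$

*Step 3.* We have $\mathbb E|U|^2\le r$ and $\mathbb E\|UU^\top\|_F^2=\mathbb E|U|^4\le Mr$. Applying Lemma 6 to $U$ and to $UU^\top$ gives
$$\mathbb E\,D(x,x')\le2\sqrt M\sqrt{2\pi\mathcal Vr}+\sqrt{2\pi\mathcal VMr}=3\sqrt{6\pi}\;r\sqrt{\mathcal V}.$$
As $\Pi(w=1)\ge2/3$, the mean distance conditional on $\{w=1\}$ is at most $\frac92\sqrt{6\pi}\,r\sqrt{\mathcal V}\le20r\sqrt{\mathcal V}$. ∎

*Proof of Theorem 2.* By Section 3, it suffices to prove (2). Let $\Pi$ be arbitrary. Let $E$ be a bounded Borel set of parameters on which $\mathrm{d_{TV}}(Q_\theta,\overline Q)\ge\alpha$, and suppose $\delta=\Pi(E)>0$.

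Let $\Pi'=\Pi(\cdot\mid E)$ have barycenter $\overline Q'$ and variability $\mathcal V'$. For every event $A$,
$$\mathbb E_{\Pi'}\big(Q_\theta(A)-\overline Q(A)\big)^2\le\mathcal V/\delta .$$
Hence $\mathcal V'\le\mathcal V/\delta$ and $\mathrm{d_{TV}}(\overline Q',\overline Q)\le\sqrt{\mathcal V/\delta}$. Lemma 8, applied to $\Pi'$, gives some $\theta\in E$ with
$$\alpha\le\mathrm{d_{TV}}(Q_\theta,\overline Q')+\mathrm{d_{TV}}(\overline Q',\overline Q)\le(20r+1)\sqrt{\mathcal V/\delta}.$$
So $\delta\le441r^2\mathcal V/\alpha^2$. Let $E$ increase to $\{\theta:\mathrm{d_{TV}}(Q_\theta,\overline Q)\ge\alpha\}$. ∎

### B.4 Special Cases

*Proof of Proposition 2.* Suppose first that $(\theta,\psi(\theta),1)$ is bounded. Let $U$ be this vector in coordinates, on its essential span, for which $\mathbb E[UU^\top]=\mathrm{Id}$. Then $\mathbb E|U|^2\le d+2$.

For fixed $x$, the function $l=\log\varrho_x$ has the form $U\cdot v$. Moreover $\mathbb E_\Pi l^2=|v|^2$ and $l\ge-J$. On $[-J,\infty)$ we have $l(e^l-1)\ge l^2/(1+J)$, so
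$$(m_x-\mathbb EU)\cdot v=\mathbb E_\Pi\big[l(e^l-1)\big]\ge\frac{|v|^2}{1+J}.$$
Therefore
$$\mathbb E_\Pi(1-\varrho_x)_+\le\mathbb E_\Pi|l|\le|v|\le(1+J)\,|m_x-\mathbb EU|.$$
Averaging over $x\sim\overline Q$ and using Lemma 6 gives
$$\mathbb E\,\mathrm{d_{TV}}(Q_\theta,\overline Q)\le(1+J)\sqrt{2\pi(d+2)\mathcal V}.$$

The hypothesis on likelihood ratios is preserved when $\Pi$ is conditioned. We may thus repeat the proof of Theorem 2 with this estimate in place of Lemma 8, using sets $E$ on which $(\theta,\psi(\theta))$ is bounded. The resulting factor is
$$\big((1+J)\sqrt{2\pi(d+2)}+1\big)^2\le10(1+J)^2(d+2).\qquad∎$$

*Proof of Corollary 1.* Fix a channel $k$. Write $Qk$ for its output law under $Q$, and put $k_0(o)=\min_xk(o\mid x)$. For non-discrete outputs, use densities and read the sums below as integrals.

A function $f:X\to[0,1]$ is a mixture of indicators, so $\operatorname{Var}_Q(\int f\,dQ)\le\mathcal V$. Since $k(o\mid\cdot)$ takes values in $[k_0(o),e^\epsilon k_0(o)]$,
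$$\operatorname{Var}_Q\big(Qk(o)\big)\le(e^\epsilon-1)^2k_0(o)^2\,\mathcal V .$$
Bounding relative entropy by the $\chi^2$-divergence, and using $\sum_ok_0(o)\le1$, we get
$$\mathbb E_Q\,\mathrm{KL}(\overline{\mathcal Q}k\,\|\,Qk)\le\sum_o\frac{\operatorname{Var}_Q(Qk(o))}{k_0(o)}\le(e^\epsilon-1)^2\,\mathcal V .$$

Now apply the chain rule to a transcript of $N$ outputs. Histories are averaged under $\overline{\mathcal Q}$, so they do not depend on $Q$. The mean relative entropy between transcripts is therefore at most $N(e^\epsilon-1)^2\mathcal V$.

A successful test separates the transcript laws by at least $1/3$ in total variation. By Pinsker's inequality, the mean relative entropy is then at least $2/9$. Substituting $\mathcal V\le1/(4N_d)$ gives the claim. ∎
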